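# Constrained Reinforcement Learning Against Gaussian Mixture Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust constrained reinforcement learning (RL) on a continuous state space needs a tractable model of the worst-case transition kernel. Sun et al. (2024) suggest a Gaussian mixture for their RCPO algorithm. However, the constraint guarantee is only as accurate as this model, and the number of components it requires is unknown. We study this number for Kullback–Leibler (KL) uncertainty around Gaussian dynamics in $\mathbb R^n$. We prove that a mixture with $e^{o(n)}$ components can only add independent noise to an aggregate statistic with no linear part. Consequently, exponentially many components are needed for every bounded, nonconstant, almost everywhere continuous utility of such a statistic. With fewer components, a policy with zero worst-case utility can be reported as safe. We find the exact limiting strength of an $e^{\alpha n}$-component adversary for utilities of the energy. Over Lipschitz value functions, we show that its largest error is $e^{-\alpha}$ up to a polynomial factor in $\alpha$.

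## 1. Introduction

In constrained RL, an agent maximizes its cumulative reward while keeping a cumulative utility above a threshold. The utility often depends on an aggregate of many state variables, such as the energy of a mechanical system or the load on a network. When the training model is inaccurate, the threshold should be met under every transition kernel in an uncertainty set.

The Robust Constrained Policy Optimization (RCPO) algorithm (Sun et al., 2024) addresses this requirement by estimating the worst-case kernel of the current policy and checking the constraint under it. On continuous state spaces, the suggested estimate is a mixture of $m$ Gaussians. The analysis assumes that the estimate has a value within $\epsilon$ of the worst case, and this $\epsilon$ enters the constraint violation bound.

In this paper, we ask: *how many components does the assumption require, and what does the adversary miss when it has fewer?*

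One might expect a small number to suffice. A single Gaussian is exact for quadratic values. For general values, the worst-case kernel is still within KL divergence $R$ of a single Gaussian, and $R$ does not grow with the dimension $n$. We show that the expectation is wrong, even for a linear system with a chance constraint.

Our main tool is a *noise preservation lemma*. Under any admissible mixture with $e^{o(n)}$ components, the nonlinear part of an aggregate statistic retains its entire nominal fluctuation. The adversary can add independent noise to this fluctuation but cannot reshape it. The true worst-case kernel does reshape it. We obtain three results.

(i) Exponentially many components are needed *instance by instance*. This holds for every nonanalytic utility of a nonlinear aggregate, and for every nonconstant utility if the aggregate has no linear part (Theorem 4.3).

(ii) On the normalized energy, an $m$-component adversary is asymptotically equivalent to a scalar adversary whose output is blurred by Gaussian noise of standard deviation exactly $m^{-2/n}$ (Theorem 4.4).

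(iii) Over 1-Lipschitz value functions in high dimension, the largest error is $m^{-1/n}$, up to a factor polynomial in $(\log m)/n$ (Theorem 4.5).

The lower bounds allow arbitrary weights, means and full covariance matrices at every state-action pair. They therefore hold for any network that produces these parameters and for any training method.

## 2. Related Work

**Constrained RL under Model Uncertainty.** Existing methods include primal-dual updates (Y. Wang et al., 2022), trust regions (Sun et al., 2024) and epigraph formulations (Kitamura et al., 2024). Kitamura et al. (2026) show that feasibility is NP-hard even for rectangular sets. That difficulty concerns the search for a policy. The obstruction here arises in evaluating one fixed policy, and it persists with unlimited computation.

**Models of the Worst-Case Kernel.** The worst case in a KL ball is an exponential tilt of the nominal kernel, or a limit of such tilts (Iyengar, 2005; Nilim & El Ghaoui, 2005). It is Gaussian in linear-quadratic control (Hansen & Sargent, 2008). Q. Wang et al. (2023) parameterize the tilt, and K. Wang et al. (2023) approximate it by resampling. Ramesh et al. (2023) and Li et al. (2026) study robust RL on continuous spaces. Dey & Mehrotra (2026) build ambiguity sets from Gaussian mixtures. We know of no earlier bound on the number of components needed to reach the worst case in a KL ball.

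**Approximation by Gaussian Mixtures.** Li & Barron (1999) and Huix et al. (2024) give approximation rates with constants that depend on the target. Ma et al. (2024) determine how well finite mixtures approximate general Gaussian location mixtures. Eldan (2018) and Austin (2019) decompose low-complexity Gibbs measures into mixtures of nearly product measures. These decompositions work at the mean-field scale, where a KL ball of fixed radius is indistinguishable from its center. We need accuracy within that ball. Our proofs use soft covering (Wyner, 1975; Hayashi, 2006), the second-order Poincaré inequality (Chatterjee, 2009) and the Maurey–Pisier rotation argument (Pisier, 1986).

## 3. Preliminaries and Problem Formulation

### 3.1 Robust Constrained MDP

The state space is $\mathbb R^n$, the discount factor is $\gamma\in(0,1)$, and the initial distribution is $\rho$. The reward $r$ and utility $c$ take values in $[0,1]$. All functions and kernels are Borel. For a fixed radius $R>0$, the nominal kernel and the rectangular uncertainty set are
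$$p^0_{s,a}=\mathcal N(f(s,a),\sigma_0^2I),\qquad \mathcal P_{s,a}=\{p:D_{KL}(p\|p^0_{s,a})\le R\}.$$
Let $V^\pi_{c,p}$ be the discounted utility of a stationary policy $\pi$ under a kernel $p$, and let $V^\pi_c=\inf_{p\in\mathcal P}V^\pi_{c,p}$. The constraint is $V_c^\pi(\rho)\ge d$. The robust Bellman equation and its standard dual form are
$$V_c^\pi(s)=\mathbb E_{a\sim\pi(s)}\Big[c(s,a)+\gamma\inf_{p\in\mathcal P_{s,a}}\mathbb E_pV_c^\pi\Big],$$
$$\inf_{p\in\mathcal P_{s,a}}\mathbb E_pV=\sup_{\lambda>0}\big\{-\lambda\log\mathbb E_{p^0_{s,a}}e^{-V/\lambda}-\lambda R\big\}.\tag{1}$$

### 3.2 Gaussian Mixture Kernels

Write $\mathcal N_n=\mathcal N(0,I_n)$, and let $Z$ denote a standard Gaussian of the appropriate dimension. Define
$$\mathcal B_n=\{p:D_{KL}(p\|\mathcal N_n)\le R\},\qquad \mathcal M_{n,m}=\Big\{q\in\mathcal B_n:\ q=\sum_{i=1}^m\phi_i\,\mathcal N(\mu_i,\Sigma_i)\Big\}.$$
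An *$m$-component kernel* moves from $(s,a)$ to $f(s,a)+\sigma_0X$, where $X\sim q_{s,a}\in\mathcal M_{n,m}$. A mixture is *spherical* if every $\Sigma_i$ is a multiple of $I$.

For $D>0$, let $\mathcal C_D$ be the set of laws $\nu*\mathcal N(0,D)$, where $\nu$ is any probability measure on $\mathbb R$. We write $\Rightarrow$ for weak convergence.

### 3.3 Problem Formulation

The best accuracy that $m$ components can offer in Assumption 4.2 of Sun et al. (2024) is
$$\epsilon_m=\inf\{V^\pi_{c,p}(\rho):p\text{ is an }m\text{-component kernel}\}-V^\pi_c(\rho).$$
We study it through the one-step error
$$\Delta_m(V)=\inf_{q\in\mathcal M_{n,m}}\mathbb E_qV-\inf_{p\in\mathcal B_n}\mathbb E_pV .$$

**Lemma 3.1.** *Let $V_{s,a}(x)=V_c^\pi(f(s,a)+\sigma_0x)$. Then $\epsilon_m\ge\gamma\,\mathbb E_{s\sim\rho,a\sim\pi}\Delta_m(V_{s,a})$, and*
$$\frac{\gamma}{1-\gamma}\inf_{s,a}\Delta_m(V_{s,a})\le\epsilon_m\le\frac{\gamma}{1-\gamma}\sup_{s,a}\Delta_m(V_{s,a}).$$

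In particular, if $f=0$, $\sigma_0=1$ and $c(s,a)=V(s)$, then $\epsilon_m=\frac{\gamma}{1-\gamma}\Delta_m(V)$.

## 4. The Strength of Gaussian Mixture Adversaries

In this section, we first describe what a small mixture can do to a statistic of the noise. We then turn this description into bounds on $\Delta_m$. Proofs are in the appendix.

### 4.1 Noise Preservation

For $F:\mathbb R^n\to\mathbb R$, define its *nonlinear part* by
$$F^\circ(x)=F(x)-\mathbb EF(Z)-\langle\mathbb E\nabla F(Z),x\rangle .$$

**Lemma 4.1 (Noise preservation lemma).** *Suppose $\nabla F$ is $\ell$-Lipschitz. For every $q\in\mathcal M_{n,m}$, there is a coupling of $X\sim q$, $Z\sim\mathcal N_n$ and a real random variable $W$ independent of $Z$ such that*
$$\mathbb E\big(F(X)-W-F^\circ(Z)\big)^2\le45\,\ell^2(\log m+R+1).$$

An aggregate $F(x)=n^{-1/2}\sum_j\psi(x_j)$ with bounded $\psi''$ has $\ell=O(n^{-1/2})$. The right-hand side then vanishes whenever $\log m=o(n)$. The reason is that a typical component is at KL divergence $o(n)$ from $\mathcal N_n$, so it can be narrow in only $o(n)$ directions. The fluctuation of $F^\circ$ is spread over a constant fraction of all directions.

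### 4.2 Theoretical Results

We first specify the value functions covered by the instance-wise bound.

**Assumption 4.2.** The value is $V_n=g_n\circ F_n$, where:

1. $\nabla F_n$ is $O(n^{-1/2})$-Lipschitz, $F_n(Z)\Rightarrow\mathcal N_1$, and $F_n^\circ(Z)\Rightarrow\mathcal N(0,D)$ for some $D>0$.
2. The $g_n$ are uniformly bounded, and there is a bounded function $g$ such that, for almost every $t$, $g_n(t_n)\to g(t)$ whenever $t_n\to t$.

Part 1 holds for the aggregates above if $\psi$ is not affine and $\psi(Z)$ has mean zero and variance one. In that case $D=1-(\mathbb E\psi'(Z))^2$, so $D=1$ for even $\psi$. Part 2 holds with $g_n=g$ for any bounded, almost everywhere continuous $g$.

**Theorem 4.3.** *Under Assumption 4.2, suppose that either*

*(a) $g$ is not almost everywhere equal to a real-analytic function, or*

*(b) $D=1$ and $g$ is not almost everywhere constant.*

*Then there is $c_0>0$ such that $\Delta_m(V_n)\ge c_0$ for all large $n$ and all $m\le e^{c_0n}$.*

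Case (a) covers thresholds, ramps and clipped utilities. Case (b) shows that no amount of smoothness helps when the statistic has no linear part. Both hold at every radius $R>0$.

We next determine exactly what additional components achieve for the normalized energy
$$T(x)=\frac{\|x\|^2-n}{\sqrt{2n}}.$$

**Theorem 4.4.** *Let $g$ be bounded and almost everywhere continuous. Suppose $n,m\to\infty$ and $(\log m)/n\to\alpha\in[0,\infty)$. Then*
$$\inf_{q\in\mathcal M_{n,m}}\mathbb E_q\,g(T)\ \longrightarrow\ \inf_{P\in\mathcal B_1\cap\,\mathcal C_D}\mathbb E_P\,g,\qquad D=e^{-4\alpha}.$$
*For spherical mixtures, the same holds with $D=2e^{-2\alpha}-e^{-4\alpha}$.*

The unrestricted adversary has the same limit with $\mathcal C_D$ removed. A mixture thus replaces the intended uncertainty set by an explicit smaller one. At $\alpha=0$, every unbounded subexponential number of components gives the same limit, so $e^{\sqrt n}$ components do no better than $\log n$.

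The limit often has a closed form. Suppose $g$ is even and nondecreasing in $|t|$, and $D-1-\log D\le2R$. By the inequality of Anderson (1955), the limit is $\mathbb Eg(\sqrt DZ)$.

Finally, let $\Delta^*_{n,m}$ be the supremum of $\Delta_m(V)$ over 1-Lipschitz functions $V:\mathbb R^n\to\mathbb R$.

**Theorem 4.5.** *There is $c_R>0$, depending only on $R$, such that whenever $(\log m)/n\to\alpha\in(0,\infty)$,*
$$\frac{c_R\,e^{-\alpha}}{(1+\alpha)^3}\le\liminf_{n\to\infty}\Delta^*_{n,m}\le\limsup_{n\to\infty}\Delta^*_{n,m}\le\sqrt{2R}\,\arcsin(e^{-\alpha}).$$
*Spherical mixtures achieve the upper bound. The lower bound holds for functions with values in $[0,1]$.*

For fixed $R$, a small one-step error $\epsilon$ therefore requires the rate $\alpha=\log(1/\epsilon)+O(\log\log(1/\epsilon))$, and this rate is sufficient. Full covariances halve the rate needed for a fine resolution of the energy. Over all Lipschitz values, they do not improve the leading term.

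## 5. Implications for RCPO

The first consequence concerns a standard control problem.

**Corollary 5.1 (Linear system with a chance constraint).** *Fix $|\kappa|<1$ and $t_0\in\mathbb R$. Let the closed-loop nominal dynamics be $s'\sim\mathcal N(\kappa s,(1-\kappa^2)I)$, with $\rho=\mathcal N_n$ and utility $\mathbf 1\{T(s)\le t_0\}$. There is $c_0>0$ such that $\epsilon_m\ge c_0$ for all large $n$ and all $m\le e^{c_0n}$.*

The second shows that the error can be as large as the whole threshold.

**Corollary 5.2 (A false safety certificate).** *Fix $0<u<1-e^{-R}$ and let $d=u\gamma/(1-\gamma)$. There is $c_0>0$ such that, for all large $n$, some feasible two-action problem has a policy $\pi$ with the following properties:*

1. *It earns the largest possible reward.*
2. *It satisfies $V^\pi_{c,p}(\rho)\ge d$ for every $m$-component kernel $p$ with $m\le e^{c_0n}$.*
3. *Its robust utility is $V^\pi_c(\rho)=0$.*

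With any such kernel, $\pi$ solves both the improvement step and the projection step of RCPO. It is therefore a fixed point of the update. This is consistent with the theorems of Sun et al. (2024), since their assumption then holds only with $\epsilon\ge d$.

The failure comes from the parameterization. By (1), the tilts $p\propto p^0_{s,a}e^{-V_c^\pi/\lambda_{s,a}}$ approach the worst case in any dimension. In Corollary 5.2, they need only the single feature $c$. This favors tilted or resampled kernels (Q. Wang et al., 2023; K. Wang et al., 2023) on continuous state spaces whenever an accurate critic is available.

## 6. Conclusion

We studied how many Gaussian components are needed to represent a worst-case kernel. Subexponential mixtures preserve the nonlinear fluctuation of aggregate statistics, and so they miss the worst case for a broad class of utilities. We found their exact limiting strength on the energy and the leading term of the required rate for Lipschitz values. Lemma 4.1 holds in every dimension, while the three theorems concern large $n$. The factor $(1+\alpha)^3$ between the bounds of Theorem 4.5 remains open.

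## Appendix A. Review of Gaussian and Entropy Inequalities

For $p\in\mathcal B_n$, a function $h$ and an event $E$, the Donsker–Varadhan inequality gives
$$\mathbb E_ph\le R+\log\mathbb Ee^{h(Z)},\qquad p(E)\le\frac{R+\log2}{\log(1/\mathcal N_n(E))}.\tag{2}$$
The Hermite expansion gives
$$\tfrac12\|\mathbb E\nabla^2h(Z)\|_F^2\le\operatorname{Var}h(Z)\le\mathbb E\|\nabla h(Z)\|^2 .\tag{3}$$
The upper bound is the Poincaré inequality, and it holds for locally Lipschitz $h$. If $\Sigma$ has eigenvalues $\lambda_j$, then
$$2D_{KL}(\mathcal N(\mu,\Sigma)\|\mathcal N_n)=\|\mu\|^2+\sum_j(\lambda_j-1-\log\lambda_j)\ge\|\mu\|^2+\sum_j(\sqrt{\lambda_j}-1)^2.\tag{4}$$

**Lemma A.1.** *Let $q=\sum_{i=1}^m\phi_iG_i\in\mathcal B_n$ be a mixture of probability measures, and let $K_i=D_{KL}(G_i\|\mathcal N_n)$. Then*
$$\sum_i\phi_iK_i\le D_{KL}(q\|\mathcal N_n)+\sum_i\phi_i\log\frac1{\phi_i}\le R+\log m,\qquad\sum_i\phi_i(K_i-\log m)_+\le R+1 .$$

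*Proof.* Discard zero weights, and let $L=dq/d\mathcal N_n$. Since $\phi_iG_i\le q$, we have $K_i\le\mathbb E_{G_i}\log L+\log(1/\phi_i)$. Averaging gives the first claim. For the second, subtract $\log m$ and take positive parts. Then use $\mathbb E_q(\log L)_+\le R+1/e$ and $\phi_i(\log\frac1{m\phi_i})_+\le\frac1{em}$. ∎

The next lemma is a version of the inequality of Chatterjee (2009). Here $W_1$ is the Wasserstein distance.

**Lemma A.2.** *If $\nabla h$ is $\ell$-Lipschitz and $v=\operatorname{Var}h(Z)>0$, then*
$$W_1\big(h(Z),\mathcal N(\mathbb Eh(Z),v)\big)\le\tfrac32\,\ell\,\big(\mathbb E\|\nabla h(Z)\|^2/v\big)^{1/2}.$$

*Proof.* Let $U(z)=\int_0^1\mathbb E\nabla h(tz+\sqrt{1-t^2}Z)\,dt$ and $\Gamma=\langle\nabla h,U\rangle$. The Gaussian covariance identity gives $\operatorname{Cov}(h,\varphi(h))=\mathbb E[\varphi'(h)\Gamma]$, and in particular $\mathbb E\Gamma=v$.

The solution of Stein's equation for a 1-Lipschitz test function has derivative bounded by one (Chen et al., 2011, Lemma 2.4). Hence the distance is at most $\mathbb E|\Gamma-v|/\sqrt v$.

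The field $U$ is $\ell/2$-Lipschitz, and $\mathbb E\|U\|^2\le\mathbb E\|\nabla h\|^2$. Thus $\|\nabla\Gamma\|\le\ell\|U\|+\frac\ell2\|\nabla h\|$ almost everywhere. Applying the Poincaré inequality to $\Gamma$ completes the proof. ∎

The following soft covering argument is adapted from Wyner (1975) and Hayashi (2006).

**Lemma A.3.** *Let $(\log m)/n\to\alpha>0$. For each $n$, let $G$ be a random Gaussian law on $\mathbb R^n$ with average $\bar q$, and let $X\sim G$. Suppose that, for some $\alpha'<\alpha$,*
$$\limsup_n D_{KL}(\bar q\|\mathcal N_n)<R,\qquad\mathbb E\Big(\log\frac{dG}{d\mathcal N_n}(X)-\alpha'n\Big)_+^4=O(n^2),\qquad\mathbb E_{\bar q}V_n^2=O(1).$$
*Then, for large $n$, some mixture $q\in\mathcal M_{n,m}$ of realizations of $G$ has $\mathbb E_qV_n=\mathbb E_{\bar q}V_n+o(1)$.*

*Proof.* Let $q$ be the average of $m$ independent copies of $G$. Let $L$ and $\bar L$ be the densities of $G$ and $\bar q$ relative to $\mathcal N_n$. By symmetry among the copies and Jensen's inequality,
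$$\mathbb ED_{KL}(q\|\mathcal N_n)\le\mathbb E\log\Big(\bar L(X)+\frac{L(X)}m\Big)=D_{KL}(\bar q\|\mathcal N_n)+\mathbb E\log\Big(1+\frac{L(X)}{m\bar L(X)}\Big).$$
Put $\xi=(\log L(X)-\alpha'n)_++(-\log\bar L(X))_+$. Since $\bar q(\bar L<e^{-t})\le e^{-t}$, we have $\mathbb E\xi^4=O(n^2)$. Choose $\zeta>0$ with $\log m\ge(\alpha'+2\zeta)n$ for large $n$. The last term in the display is at most
$$e^{-\zeta n}+\mathbb E[(1+\xi)\mathbf 1\{\xi>\zeta n\}]=O(1/n).$$
By Markov's inequality, $q\in\mathcal B_n$ with probability bounded away from zero. By Chebyshev's inequality, $|\mathbb E_qV_n-\mathbb E_{\bar q}V_n|\le m^{-1/4}$ with probability tending to one. The two events therefore intersect. ∎

**Lemma A.4.** *Let $F_n(Z)\Rightarrow\mathcal N_1$, let $g_n,g$ satisfy part 2 of Assumption 4.2, and let $P_n$ be the law of $F_n$ under some $p_n\in\mathcal B_n$. Every subsequence has a further subsequence along which $P_n\Rightarrow P\in\mathcal B_1$ and $\mathbb E_{P_n}g_n\to\mathbb E_Pg$. If the Prokhorov distance from $P_n$ to $\mathcal C_D$ tends to zero, then $P\in\mathcal C_D$.*

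*Proof.* Tightness follows from (2). Data processing and joint lower semicontinuity of the KL divergence give $P\in\mathcal B_1$. In particular, $P$ is absolutely continuous, so the extended continuous mapping theorem gives convergence of the means. Finally, $\mathcal C_D$ is weakly closed, because tightness of $\nu_k*\mathcal N(0,D)$ implies tightness of $\nu_k$. ∎

## Appendix B. Proofs of Lemmas 3.1 and 4.1

*Proof of Lemma 3.1.* For $p\in\mathcal P$, let $e_p(s,a)=\mathbb E_{p_{s,a}}V^\pi_c-\inf_{p'\in\mathcal P_{s,a}}\mathbb E_{p'}V^\pi_c$. Subtracting the two Bellman equations and iterating gives
$$V^\pi_{c,p}(\rho)-V^\pi_c(\rho)=\sum_{t\ge0}\gamma^{t+1}\,\mathbb E_{p,\pi}\,e_p(s_t,a_t).$$
An $m$-component kernel has $e_p(s,a)\ge\Delta_m(V_{s,a})\ge0$. This proves both lower bounds.

For the upper bound, fix $\zeta>0$ and a countable subset of $\mathcal M_{n,m}$ that is dense in total variation. At each $(s,a)$, choose its first member with error below $\Delta_m(V_{s,a})+\zeta$. This defines a measurable kernel. Let $\zeta\downarrow0$. ∎

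*Proof of Lemma 4.1.* Fix a component $\mathcal N(\mu,\Sigma)$ with divergence $K$ from $\mathcal N_n$, and put $v=\mathbb E\nabla F(Z)$. Let $A$ be $\Sigma^{1/2}$ with its eigenvalues truncated at 2. Choose a unit vector $u$ whose span contains $Av$, and set $B=A(I-uu^\top)$. Then
$$\|B\|_{op}\le2,\qquad B^\top v=0,\qquad BB^\top\preceq\Sigma .$$
We can therefore sample the component as $X=Y+BZ$, where $Y\sim\mathcal N(\mu,\Sigma-BB^\top)$ is independent of $Z$.

Let $\delta^2=\|Y\|^2+\|B-I\|_F^2$. We have
$$\mathbb E\|Y\|^2\le\|\mu\|^2+\sum_j(\lambda_j-4)_++4,\qquad\|B-I\|_F^2\le\|A-I\|_F^2+1 .$$
An eigenvalue $\lambda\le4$ contributes $(\sqrt\lambda-1)^2$ to the sum of these bounds. An eigenvalue $\lambda>4$ contributes $\lambda-3\le\frac32(\sqrt\lambda-1)^2$. By (4),
$$\mathbb E\delta^2\le3K+5.\tag{5}$$

Condition on $Y$, and let $h(z)=F(Y+Bz)-F^\circ(z)$. Since $B^\top v=0$,
$$\nabla h(z)=B^\top\big[\nabla F^\circ(Y+Bz)-\nabla F^\circ(z)\big]+(B-I)^\top\nabla F^\circ(z).$$
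The first term has $L^2(\mathcal N_n)$ norm at most $2\ell\delta$. The $j$th coordinate of the second term has mean zero and is $\ell\|(B-I)e_j\|$-Lipschitz. By (3), the second term has norm at most $\ell\|B-I\|_F\le\ell\delta$. Another application of (3) gives $\operatorname{Var}h(Z)\le9\ell^2\delta^2$.

Now draw the component index $i$ independently of $Z$, and let $W=\mathbb E[h(Z)\mid i,Y]$. This variable is independent of $Z$. By (5) and Lemma A.1, the mean squared error is at most $9\ell^2(3R+3\log m+5)$, which implies the claim. ∎

## Appendix C. Proof of Theorem 4.3

In both cases, $g$ is not almost everywhere constant. We first identify the scalar worst case.

Let $v^*=\inf_{P\in\mathcal B_1}\mathbb E_Pg$, and let $P_\beta\propto e^{-\beta g}\mathcal N_1$ for $\beta\ge0$. The divergence $k(\beta)=D_{KL}(P_\beta\|\mathcal N_1)$ starts at zero and has derivative $\beta\operatorname{Var}_{P_\beta}g$. There are two possibilities.

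- If $k(\beta)<R$ for all $\beta$, then $\mathbb E_{P_\beta}g\downarrow\operatorname{ess\,inf}g=v^*$. No law with an everywhere positive density attains this value.
- If $k(\beta^*)=R$ for some $\beta^*>0$, then every $P\in\mathcal B_1$ satisfies $D_{KL}(P\|P_{\beta^*})\le\beta^*(\mathbb E_Pg-\mathbb E_{P_{\beta^*}}g)$. Hence $P_{\beta^*}$ is the unique minimizer.

In either case, tilts with $k(\beta)<R$ approach $v^*$. For such a $\beta$, consider the law proportional to $e^{-\beta V_n}\mathcal N_n$. Its divergence tends to $k(\beta)$, and its mean value tends to $\mathbb E_{P_\beta}g$. Together with Lemma A.4, this gives
$$\inf_{p\in\mathcal B_n}\mathbb E_pV_n\to v^*.$$

Suppose the theorem fails. Along a subsequence, there are then $m=e^{o(n)}$ and $q_n\in\mathcal M_{n,m}$ with $\mathbb E_{q_n}V_n\to v^*$. By Lemma 4.1, the law of $F_n$ under $q_n$ is at Prokhorov distance $o(1)$ from $\mathcal C_D$. Lemma A.4 gives a law $P=\nu*\mathcal N(0,D)\in\mathcal B_1$ with $\mathbb E_Pg=v^*$.

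The density of $P$ is positive and real-analytic. The first possibility is thus excluded, and
$$e^{-\beta^*g}\propto dP/d\mathcal N_1\quad\text{almost everywhere}.$$
Taking logarithms contradicts (a). In case (b),
$$\frac{dP}{d\mathcal N_1}(t)=\int e^{wt-w^2/2}\,\nu(dw)$$
is convex on $\mathbb R$. It is bounded because $g$ is bounded, so it is constant. Then $g$ is almost everywhere constant, a contradiction. ∎

The same proof applies along any infinite sequence of dimensions.

## Appendix D. Proof of Theorem 4.4

**Lower bound.** Let $q\in\mathcal M_{n,m}$. Call a component $\mathcal N(\mu,\Sigma)$ with divergence $K$ *regular* if
$$K\le\log m+n^{3/4},\qquad\big|\|\mu\|^2+\operatorname{tr}\Sigma-n\big|\le n^{3/4}.$$
The moments $\mathbb Ee^{|T(Z)|}$ are bounded for $n\ge3$, so (2) gives $\mathbb E_q|T|=O(1)$. This bound, Lemma A.1 and Markov's inequality show that the regular components have total weight $1-o(1)$.

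For a regular component, (4) gives $\log\det\Sigma\ge-2\alpha n-o(n)$. Let $\tilde\Sigma$ be $\Sigma$ with its eigenvalues truncated at $n^{1/4}$. Truncation lowers the log determinant by at most $n^{-1/4}\operatorname{tr}\Sigma=o(n)$.

Write $X=Y+\tilde\Sigma^{1/2}Z$ with $Y$ independent of $Z$. Given $Y$, the quadratic $h(z)=T(Y+\tilde\Sigma^{1/2}z)$ has variance
$$v=\frac{\operatorname{tr}\tilde\Sigma^2+2Y^\top\tilde\Sigma Y}{n}\ge(\det\tilde\Sigma)^{2/n}\ge e^{-4\alpha}-o(1),$$
where the first inequality follows from the AM–GM inequality.

If the component is spherical, with $\Sigma=\sigma^2I$, regularity gives
$$e^{-2\alpha}-o(1)\le\sigma^2\le1+o(1),\qquad\|\mu\|^2/n=1-\sigma^2+o(1).$$
No truncation occurs for large $n$, and
$$v=2\sigma^2-\sigma^4+o(1)\ge2e^{-2\alpha}-e^{-4\alpha}-o(1).$$

In both cases, $\mathbb E\|\nabla h\|^2\le2v$ and $\nabla h$ is $\sqrt2n^{-1/4}$-Lipschitz. By Lemma A.2, $h(Z)$ is within $3n^{-1/4}$ in $W_1$ of a normal law with variance at least $D-o(1)$. These estimates are uniform in $Y$ and in the regular component.

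The class $\mathcal C_D$ contains all normal laws with variance at least $D$, and it is closed under mixtures. Hence the law of $T$ under $q$ is at Prokhorov distance $o(1)$ from $\mathcal C_D$. Lemma A.4 proves the lower bound.

**Upper bound.** We use the following observation twice. If probability densities $p_k$ on $\mathbb R$ converge uniformly to a bounded continuous probability density $p$, then
$$\limsup_k\int p_k\log p_k\le\int p\log p.\tag{6}$$
Indeed, $\log p_k\le\log(p+\zeta)$ for large $k$, and the right side is bounded. Apply Scheffé's lemma and let $\zeta\downarrow0$.

*Step 1: Simplifying the target.* Fix $P=\nu*\mathcal N(0,D)\in\mathcal B_1$. Since $\mathcal N_1\in\mathcal C_D$, we may mix in a small amount of $\mathcal N_1$ and assume $D_{KL}(P\|\mathcal N_1)<R$. By (2), $\nu$ has a finite second moment.

Approximate $\nu$ in $W_2$ by a finitely supported $\nu'$, and approximate $D$ by $D'$. The densities of $P'=\nu'*\mathcal N(0,D')$ converge uniformly to that of $P$, and their second moments converge. By (6), every sufficiently close approximation has $D_{KL}(P'\|\mathcal N_1)<R$. Also $\mathbb E_{P'}g\to\mathbb E_Pg$. It suffices to realize such a $P'$.

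*Step 2: A rotation-invariant mixture.* Draw $w\sim\nu'$. If $\alpha=0$, take $D'=1$ and $G=\mathcal N(0,(1+w\sqrt{2/n})I)$. Under this law, $T$ is distributed as $w+(1+w\sqrt{2/n})T(Z)$.

If $\alpha>0$, choose $\sigma\in(e^{-\alpha},1)$ and $\tau\in(0,\sigma]$, and set $D'=\sigma^4+2\tau^2(1-\sigma^2)$. We can make $D'$ arbitrarily close to $D$. For this, take $\sigma$ near $e^{-\alpha}$, with $\tau$ small in the general case and $\tau=\sigma$ in the spherical case. Draw a uniform unit vector $u$, and set
$$G=\mathcal N\big(r_wu,\ \sigma^2(I-uu^\top)+\tau^2uu^\top\big),\qquad r_w^2=(1-\sigma^2)n+w\sqrt{2n}.$$
Under this law, with $Z_1$ standard normal and independent of $\chi^2_{n-1}$,
$$T=w+\frac{2r_w\tau Z_1+\tau^2Z_1^2}{\sqrt{2n}}+\sigma^2\,\frac{\chi^2_{n-1}-n}{\sqrt{2n}}.$$

In either case, let $\bar q$ be the average of $G$. Under $\bar q$, we have $T\Rightarrow P'$, and every moment of $T$ is bounded in $n$. The local limit theorem for $\chi^2$ variables shows that the density $p_n$ of $T$ converges uniformly to that of $P'$.

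*Step 3: The divergence.* Let $f_n$ be the density of $T(Z)$. Rotation invariance gives
$$D_{KL}(\bar q\|\mathcal N_n)=\int p_n\log p_n-\int p_n\log f_n .$$
With $y=1+t\sqrt{2/n}$, the formula for the $\chi^2$ density gives
$$\log\frac{f_n(0)}{f_n(t)}=\frac n2(y-1-\log y)+\log y\le\frac{t^2}{2\min(y,1)}+t\sqrt{2/n}.$$
Under $\bar q$, the variable $y=\|X\|^2/n$ tends to one in probability. It dominates a constant multiple of $\chi^2_{n-1}/n$, so each of its negative moments is bounded for large $n$. By uniform integrability, the mean of the right side tends to $\frac12\mathbb E_{P'}t^2$. Since $f_n(0)\to(2\pi)^{-1/2}$, (6) yields
$$\limsup_nD_{KL}(\bar q\|\mathcal N_n)\le D_{KL}(P'\|\mathcal N_1)<R.$$

*Step 4: The number of components.* If $\alpha=0$, then $\bar q$ has a fixed finite number of components, so $\bar q\in\mathcal M_{n,m}$ eventually. If $\alpha>0$, generate $X\sim G$ from a standard Gaussian $Z$. Then
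$$\log\frac{dG}{d\mathcal N_n}(X)=(n-1)\log\frac1\sigma+\log\frac1\tau+\frac{\|X\|^2-\|Z\|^2}2 .$$
The last term has fourth moment $O(n^2)$, so Lemma A.3 applies with $\alpha'=\log(1/\sigma)$. In both cases, we obtain admissible mixtures whose values tend to $\mathbb E_{P'}g$. ∎

## Appendix E. Proof of Theorem 4.5

**Upper bound.** Take any sequence of 1-Lipschitz functions $V=V_n$, centered so that $\mathbb EV(Z)=0$. Gaussian concentration and (2) give
$$|\mathbb E_pV|\le\sqrt{2R},\qquad\mathbb E_pV^2\le4R+2\qquad(p\in\mathcal B_n).\tag{7}$$
Fix $\theta\in(\arcsin e^{-\alpha},\pi/2)$ and $\zeta\in(0,1)$ such that $\alpha'=\log(1/\sin\theta)+\zeta/2<\alpha$.

Start from a law in $\mathcal B_n$ that is optimal up to $o(1)$. Mix it with $\mathcal N_n$, giving $\mathcal N_n$ weight $\zeta$, and then condition on $\|x\|^2\le(1+\zeta)n$. The discarded event has exponentially small nominal probability, so its probability is $O(1/n)$ by (2). By Lemma A.1, (7) and Cauchy–Schwarz, the resulting law $p$ satisfies
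$$D_{KL}(p\|\mathcal N_n)\le(1-\zeta)R+o(1),\qquad\mathbb E_pV\le\inf_{p'\in\mathcal B_n}\mathbb E_{p'}V+\zeta\sqrt{2R}+o(1).$$

Let $X_t=X\cos t+Z\sin t$, with $Z$ independent of $X$. If $X\sim\mathcal N_n$, then $X_t$ and its derivative $\dot X_t$ are independent standard Gaussians. Following Pisier (1986), write
$$V(X_\theta)-V(X)=\int_0^\theta\langle\nabla V(X_t),\dot X_t\rangle\,dt.$$
Jensen's inequality gives $\mathbb Ee^{\lambda(V(X_\theta)-V(X))}\le e^{\lambda^2\theta^2/2}$. Now let $X\sim p$. Applying (2) to $p\otimes\mathcal N_n$ and optimizing over $\lambda$ gives
$$\mathbb EV(X_\theta)\le\mathbb E_pV+\theta\sqrt{2R}.$$

The law $\bar q$ of $X_\theta$ is the average of $G=\mathcal N(X\cos\theta,\sin^2\theta\,I)$. By data processing, its divergence is at most that of $p$. Moreover,
$$\log\frac{dG}{d\mathcal N_n}(X_\theta)=n\log\frac1{\sin\theta}+\frac{\|X_\theta\|^2-\|Z\|^2}2\le\alpha'n+\big|n-\|Z\|^2\big|+|\langle X,Z\rangle| .$$
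The last two terms have fourth moments $O(n^2)$. Lemma A.3 gives $\limsup_n\Delta_m(V_n)\le(\theta+\zeta)\sqrt{2R}$. Let $\zeta\downarrow0$ and then $\theta\downarrow\arcsin e^{-\alpha}$.

**Lower bound.** We construct an aggregate that is curved at scale $e^{-\alpha}$ in most coordinates. Flattening a component along the gradient then cannot remove its fluctuation. Set
$$b=\tfrac12\min(1,\sqrt R),\qquad\zeta=\frac b{200},\qquad\eta=\frac1{\alpha+2},\qquad\vartheta=\zeta\eta,$$
$$h=e^{-\alpha-3},\qquad\sigma=\frac{\vartheta h}{2\sqrt{2\log(4/\vartheta)}} .$$
Let $J=[0,\vartheta h]+h\mathbb Z$. Let $\psi$ be an $h$-periodic $C^1$ function with Lipschitz derivative and
$$\psi''=(1-\mathbf 1_J/\vartheta)/h\quad\text{almost everywhere}.$$
Such a function exists because the right side has mean zero, and it satisfies $|\psi'|\le1$. Hence $F(x)=n^{-1/2}\sum_j\psi(x_j)$ is 1-Lipschitz, and its gradient is $(\vartheta h\sqrt n)^{-1}$-Lipschitz.

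*Step 1: Most components are wide on a large subspace.* Let $q\in\mathcal M_{n,m}$. By Lemma A.1, the components with $K_i\le(\alpha+1)n$ have total weight $1-o(1)$. Consider one of them.

By (4), each eigenvalue below $e^{-2\alpha-5}$ contributes at least $\alpha+2$ to $K_i$. So at least $\eta n$ eigenvalues are at least $e^{-2\alpha-5}\ge\sigma^2$. We can therefore write
$$X=Y+\sigma\Pi Z,$$
where $Y$ is independent of $Z$ and $\Pi$ is an orthogonal projection of rank at least $\eta n$.

*Step 2: Most coordinates have positive curvature.* Call coordinate $j$ *bad* if $\operatorname{dist}(Y_j,J)\le\vartheta h/2$. The choice of $\sigma$ gives $\Pr(|X_j-Y_j|>\vartheta h/2\mid Y)\le\vartheta/2$. If $j$ is not bad, it follows that
$$\mathbb E[\psi''(X_j)\mid Y]\ge\frac1{2h}.\tag{8}$$
If $j$ is bad, then with conditional probability at least $1/2$, the coordinate $X_j$ lies in the $\vartheta h$-neighborhood $J'$ of $J$.

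The set $J'$ occupies a fraction $3\vartheta$ of each period. Unimodality of the normal density gives $\mathcal N_1(J')\le3\vartheta(1+h)\le4\vartheta$. By Hoeffding's lemma and (2), the expected fraction of coordinates in $J'$ under $q$ is at most $4\vartheta+\sqrt{R/(2n)}$. By Markov's inequality, outside an event of probability $16\zeta+o(1)$, Step 1 applies and at most $\eta n/2$ coordinates are bad.

*Step 3: The aggregate keeps a Gaussian fluctuation.* Fix a component and a value of $Y$ outside that event. The vectors in the range of $\Pi$ that vanish on the bad coordinates form a subspace of dimension at least $\eta n/2$. By (8), the expected Hessian of $z\mapsto F(Y+\sigma\Pi z)$ is at least $\sigma^2/(2h\sqrt n)$ as a quadratic form on this subspace. By (3),
$$\operatorname{Var}_ZF(Y+\sigma\Pi Z)\ge v_0:=\frac{\eta\sigma^4}{16h^2}.$$
By Lemma A.2, this conditional law is within $O(n^{-1/2})$ in $W_1$ of a normal law with variance at least $v_0$.

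Put $\omega=\sqrt{2\log(1/\zeta)/v_0}$, so that $e^{-\omega^2v_0/2}=\zeta$. For large $n$, uniformly over $q\in\mathcal M_{n,m}$,
$$|\mathbb E_q\cos(k\omega F)|\le16\zeta+\zeta+o(1)\le0.09\,b,\qquad k=1,2.\tag{9}$$
This includes $q=\mathcal N_n$.

*Step 4: The unrestricted adversary does better.* Let $C=\cos(\omega F)$ and $p\propto(1-bC)\mathcal N_n$. Then $D_{KL}(p\|\mathcal N_n)\le\chi^2(p\|\mathcal N_n)\le4b^2\le R$. By (9) and the identity $2C^2=1+\cos(2\omega F)$,
$$\mathbb E_pC=\frac{\mathbb EC(Z)-b\,\mathbb EC(Z)^2}{1-b\,\mathbb EC(Z)}\le-\frac b3 .$$
The function $V=(1+C)/\omega$ is 1-Lipschitz, and it takes values in $[0,1]$ because $\omega\ge2$. Comparing with (9), we obtain
$$\Delta_m(V)\ge\frac b{5\omega}=\frac{b\,\zeta^2\,\eta^{5/2}\,h}{160\,\log(4/\vartheta)\sqrt{2\log(1/\zeta)}}\ge\frac{c_R\,e^{-\alpha}}{(1+\alpha)^3}.\qquad∎$$

## Appendix F. Proofs of Corollaries 5.1 and 5.2

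*Proof of Corollary 5.1.* Under the nominal kernel, $\|s'\|$ is stochastically nondecreasing in $\|s\|$. By (1), the robust expectation therefore preserves nonincreasing functions of the norm. Hence $V_c^\pi=w_n\circ T$, where $0\le w_n\le1/(1-\gamma)$ and $w_n$ is the sum of $\mathbf 1\{t\le t_0\}$ and a nonincreasing function. Extend $w_n$ by a constant below the range of $T$.

We claim that, for some $c_1>0$, we have $\Delta_m(V_{s,a})\ge c_1$ for all large $n$, all $m\le e^{c_1n}$ and all $s$ with $|T(s)|\le1$. Otherwise, there is a sequence with $m=e^{o(n)}$ and $|T(s_n)|\le1$ along which the error tends to zero. With $\sigma_0^2=1-\kappa^2$,
$$T(\kappa s_n+\sigma_0x)=\kappa^2T(s_n)+\sqrt{1-\kappa^4}\,F_n(x),\qquad F_n(x)=\frac{\sigma_0^2T(x)+\kappa\sigma_0\sqrt{2/n}\,\langle s_n,x\rangle}{\sqrt{1-\kappa^4}} .$$
Rotating $s_n$ onto the first axis shows that $F_n$ satisfies part 1 of Assumption 4.2, with $D=(1-\kappa^2)/(1+\kappa^2)$.

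The functions $g_n(t)=w_n(\kappa^2T(s_n)+\sqrt{1-\kappa^4}\,t)$ are monotone and uniformly bounded. By Helly's selection theorem, we can pass to a subsequence on which $T(s_n)$ converges and part 2 holds. The limit $g$ has a jump of size at least one. This contradicts Theorem 4.3(a) and proves the claim.

Since $\rho(|T|\le1)>1/2$ for large $n$, Lemma 3.1 gives $\epsilon_m\ge\gamma c_1/2$. ∎

*Proof of Corollary 5.2.* Choose $t_0$ such that $u<\mathcal N_1(|t|\ge t_0)<1-e^{-R}$. Let $f=0$ and $\sigma_0=1$, and let $\rho$ be supported on $E=\{|T|<t_0\}$. Action $a_0$ has reward 0 and utility 1, so the problem is feasible. Action $a_1$ has reward 1 and utility $\mathbf 1\{s\notin E\}$. The policy $\pi$ that always plays $a_1$ earns the largest possible reward.

For large $n$, the law $\mathcal N_n(\cdot\mid E)$ has divergence $\log(1/\mathcal N_n(E))<R$. Using it at every step gives $V^\pi_c(\rho)=0$.

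On the other hand, Theorem 4.4 and Anderson's inequality give, for $m=\lfloor e^{\alpha n}\rfloor$,
$$\liminf_n\inf_{q\in\mathcal M_{n,m}}q(E^c)\ge\mathcal N_1(|t|\ge e^{2\alpha}t_0).$$
The right side exceeds $u$ for a sufficiently small $\alpha=c_0>0$. For large $n$, every kernel with at most $e^{c_0n}$ components therefore gives expected utility at least $u$ at each time $t\ge1$. Hence $V^\pi_{c,p}(\rho)\ge u\gamma/(1-\gamma)=d$. ∎
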